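\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\MLdeg}{MLdeg}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\n}{\mathbf n}
\newcommand{\q}{\mathbf q}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}

\title{Maximum likelihood degree of the $\beta$-stochastic blockmodel\\ on simple graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\beta$-stochastic blockmodel is a model for random simple graphs in which the log-odds of an edge is a sum of two vertex parameters and a block parameter. Bortner, Garbett, Gross, McClain, Krawzik, and Young found a product formula for the maximum likelihood (ML) degree of the toric variety of its design matrix. That variety describes the Poisson multigraph version of the model. We study the likelihood equations for simple graphs, where the product formula fails. We give exact formulas for one and for two blocks. For any fixed number of blocks whose proportions tend to positive limits, we determine the ML degree on $n$ vertices up to a factor $\ee^{o(n)}$. It is $n!$ times an exponential, whose base is given by Shearer's sharp form of the Lov\'asz local lemma on an explicit periodic graph. We also show that the directed $p_1$ model with a single reciprocity parameter has ML degree $n^{2n}\ee^{o(n)}$.
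\end{abstract}

\section{Introduction}

\emph{Log-linear exponential random graph models} are among the standard tools for analyzing network data. In the most familiar ones, each vertex carries parameters that control its degree, and different pairs of vertices behave independently. Examples are the $\beta$-model \cite{RPF}, the $\beta$-stochastic blockmodel ($\beta$-SBM) \cite{Karwa}, and, for directed graphs, the $p_1$ model and its blockmodel extension \cite{HL,WW}. Their maximum likelihood estimates are algebraic functions of the data. The degree of this algebraic function, which counts the complex solutions of the likelihood equations for generic data, is the \emph{maximum likelihood degree} (ML degree) \cite{CHKS}.

ML degrees of log-linear models have been studied for scaled toric varieties in \cite{Amendola}, for independence models and second hypersimplices in \cite{CHKO,Oldekop}, and for Lawrence lifts of totally unimodular matrices with even circuits in \cite{BM}. The work closest to ours is that of Bortner, Garbett, Gross, McClain, Krawzik, and Young \cite{Bortner}. For $k>1$ blocks of sizes $n_1,\dots,n_k$, they prove that the toric variety of the $\beta$-SBM design matrix has ML degree
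\[
\prod_{i:\,n_i>2}(2^{n_i}-n_i-1).
\]
In the equations they count, the \emph{expected value} of each edge is a monomial in the parameters. These are the likelihood equations when edge multiplicities are Poisson distributed, as in \cite{KN}. For the $\beta$-SBM as a distribution on simple graphs, it is the \emph{odds} of each edge that is a monomial. This gives a different system of equations, whose number of solutions is the subject of this paper.

Our main theorem (Theorem~\ref{thm:main}) gives exact formulas for one and two blocks. It also gives the exponential growth rate for every fixed number of blocks with positive limiting proportions. For $k$ equal blocks and $n\to\infty$ vertices, it says that
\[
\MLdeg=n!\,c_k^{\,n}\,\ee^{o(n)},\qquad c_k=\frac{1}{k\log\frac1{1-x_k^*}},
\]
where $x_k^*$ is the threshold probability of the Lov\'asz local lemma on an explicit $k$-regular lattice of dimension $\binom k2$. We find $c_1=1/\log 2$ and $c_2=1/(2\log\frac43)$, and we show that $c_k<\ee$ and $c_k\to\ee$. So the ML degree is superexponential, and it does not factor over the blocks. The growth rate is obtained more generally for $\beta$-models with integer block covariates. A second theorem (Theorem~\ref{thm:p1}) treats the $p_1$ blockmodel with one reciprocity parameter and a fixed number of blocks, each of size at least three. Its ML degree is $n^{2n}\ee^{o(n)}$, whatever the block proportions.

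The proofs build on several known ideas. The first step converts the ML degree into a count of regions in a torus. This step follows from results of Huh \cite{Huh}, Moci \cite{Moci}, and Ehrenborg, Readdy, and Slone \cite{ERS}, and in the totally unimodular case it gives the M\"obius invariant that appears in \cite{BM}. We include a direct proof in the manner of Varchenko \cite{Varchenko}. Bernardi \cite{Bernardi} used Mayer's cluster expansion of a one-dimensional gas to count regions of integer deformations of the braid arrangement, a subject developed in \cite{PS}. The link between cluster expansions and Shearer's criterion \cite{Shearer} is due to Scott and Sokal \cite{SS}. Our main task is to compare the ML degree, from above and from below, with the cluster expansion of a higher-dimensional lattice gas.

Section~\ref{sec:background} describes the models and the lattice, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the main theorem from a Cluster Lemma (Lemma~\ref{lem:cluster}), which is established in Section~\ref{sec:cluster}. Section~\ref{sec:p1} treats the $p_1$ blockmodel.

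\section{Background}\label{sec:background}

\subsection{The Model and Its Likelihood Equations}

Let $V=V_1\sqcup\dots\sqcup V_k$ be a vertex set with a known partition into blocks. Write $n_i=|V_i|$, $\n=(n_1,\dots,n_k)$, $n=|\n|=\sum n_i$, $\n!=\prod n_i!$, and $z^{\n}=\prod z_i^{n_i}$. We say that the vertices of $V_i$ have \emph{color} $i$. Let $E$ be the set of all \emph{dyads}, that is, unordered pairs $uv$ of distinct vertices.

Fix vectors $w_{ij}=w_{ji}\in\Z^m$ for $i,j\in[k]$, and put $w_{uv}=w_{ij}$ when $u\in V_i$ and $v\in V_j$. In the model $\mathcal M_w(\n)$, the dyads are edges independently, with probabilities given by
\[
\log\frac{p_{uv}}{1-p_{uv}}=\beta_u+\beta_v+\langle\alpha,w_{uv}\rangle,\qquad \beta\in\R^V,\ \alpha\in\R^m .
\]
The \emph{$\beta$-SBM} is the case in which the $w_{ij}$ with $i\le j$ are the standard basis of $\Z^{\binom{k+1}2}$. Other choices give its submodels. For instance, $m=0$ is the $\beta$-model, and taking $w_{ij}$ to be the Kronecker delta gives the model with one homophily parameter.

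The \emph{design matrix} $A$ has columns $a_{uv}=(\mathbf e_u+\mathbf e_v,\,w_{uv})\in\Z^V\oplus\Z^m$, where the $\mathbf e_u$ are unit vectors. Its row space $W\subseteq\R^E$ contains the all-ones vector. Let $T_A=\exp(W\otimes\C)\subseteq(\C^*)^E$ be the dense torus of the toric variety of $A$. If $\mathbf g$ is the average adjacency vector of a sample of graphs, the likelihood equations are
\begin{equation}\label{eq:lik}
A\mathbf p=A\mathbf g,\qquad \Big(\frac{p_e}{1-p_e}\Big)_{e\in E}\in T_A .
\end{equation}
We write $\MLdeg_w(\n)$ for the number of complex solutions when $\mathbf g$ is generic, and we omit $w$ for the $\beta$-SBM. This number depends only on $W$. The equations of \cite{Bortner} require $\mathbf p$ itself, in place of its vector of odds, to lie on the toric variety.

\subsection{The Block Lattice and Its Shearer Region}

Let $H$ be a finite graph, possibly with loops, whose vertices are colored by $[k]$. Give a vertex of color $i$ the weight $\ee^{-z_i}-1$ if it has no loop, and the weight $-z_i$ if it has one. Define
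\[
Z_H(z)=\sum_I\prod_{v\in I}\operatorname{weight}(v),
\]
where $I$ ranges over the vertex sets in which no two distinct vertices are adjacent.

\begin{definition}
The \emph{block lattice} $\Gamma_w$ has vertices $(i,\varepsilon,\lambda)\in[k]\times\{\pm1\}\times\Z^m$, colored by $i$. Two vertices $(i,\varepsilon,\lambda)$ and $(j,\varepsilon',\lambda')$ are adjacent when
\[
\varepsilon+\varepsilon'=0\qquad\text{and}\qquad\lambda+\lambda'+w_{ij}=0 .
\]
Its \emph{Shearer region} is
\[
\mathcal R_w=\{z\in\R_{>0}^k:\ Z_\Lambda(z)>0\text{ for every finite induced subgraph }\Lambda\text{ of }\Gamma_w\}.
\]
\end{definition}

The name comes from Shearer's theorem \cite{Shearer,SS}. Consider finite families of events whose dependency graph is an induced subgraph of $\Gamma_w$, and in which an event of color $i$ has probability at most $1-\ee^{-z_i}$. Every such family can be avoided with positive probability if and only if $z\in\mathcal R_w$.

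Each vertex of $\Gamma_w$ has exactly one neighbor of each color. The maps $(i,\varepsilon,\lambda)\mapsto(i,\pm\varepsilon,\lambda+\varepsilon\kappa)$, with $\kappa\in\Z^m$, form a group of automorphisms that acts simply transitively on each color class. We call these maps the \emph{symmetries} of $\Gamma_w$.

\begin{example}\label{ex:lattice}
Consider the $\beta$-SBM. For $k=1$, the components of $\Gamma_w$ are single edges. For $k=2$, they are infinite paths colored $\dots,1,1,2,2,1,1,\dots$, since four steps change $\lambda$ by $\pm(w_{11}-2w_{12}+w_{22})\ne0$. In general, the components are $k$-regular periodic graphs of dimension $\binom k2$.
\end{example}

\subsection{The \texorpdfstring{$p_1$}{p1} Blockmodel}

In a directed graph, a dyad $uv$ has four states: no arc, $u\to v$ only, $v\to u$ only, and both arcs. In the \emph{$p_1$ blockmodel} the dyads are independent, and these states have probabilities proportional to the four terms of
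\[
f_{uv}=1+x_{uv}+x_{vu}+\rho\,x_{uv}x_{vu},\qquad x_{uv}=\sigma_u\tau_v\delta_{ij}\quad(u\in V_i,\ v\in V_j).
\]
The unknown parameters are $\sigma_u$, $\tau_u$, $\delta_{ij}$, and the reciprocity $\rho$. The case $k=1$ is the model of Holland and Leinhardt \cite{HL}, and block parameters were added in \cite{WW}.

We normalize $\delta_{1j}=\delta_{i1}=1$, and $\tau_{u_0}=1$ for one vertex $u_0\in V_1$. If all $n_i\ge3$, the remaining $d=2n+(k-1)^2$ parameters $\xi=(\xi_s)$ are determined by the dyad probabilities. The ML degree is then the number of critical points of $\sum_e\log f_e-\sum_st_s\log\xi_s$ on $\{\xi\in(\C^*)^d:\prod_ef_e\ne0\}$, for generic $t\in\C^d$.

\section{The Main Theorem}\label{sec:main}

For $\ell\ge1$, let $C_\ell$ be the cycle with $4\ell$ vertices colored $1,1,2,2,1,1,\dots$. Let $P_\ell$ be the path with $2\ell$ vertices colored $1,2,2,1,1,\dots$, with a loop at each end. Let $P'_\ell$ be $P_\ell$ with its colors exchanged. Put
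\[
F_\ell(z_1,z_2)=\frac{Z_{P_\ell}\,Z_{P'_\ell}}{Z_{C_\ell}},
\]
and let $\varphi$ denote Euler's totient function.

\begin{theorem}[The ML Degree of the $\beta$-SBM on Simple Graphs]\label{thm:main}\leavevmode
\begin{enumerate}
\item For $n\ge3$,
\[
\MLdeg(n)=\frac{n!}{2}\,[z^n]\,\frac{(1-z)^2}{2\ee^{-z}-1}.
\]
\item Each coefficient of $F_\ell$ is constant for large $\ell$. If $F_\infty$ is the limiting series, then for $n_1,n_2\ge2$,
\[
\MLdeg(n_1,n_2)=\frac{n_1!\,n_2!}{2}\,[z_1^{n_1}z_2^{n_2}]\sum_{\ell\ge1}\varphi(\ell)\,(F_\infty-F_\ell).
\]
\item Fix $k$ and $w$. If $n\to\infty$ and $\n/n\to\q$ with all $q_i>0$, then
\[
\frac1n\log\frac{\MLdeg_w(\n)}{n_1!\cdots n_k!}\ \longrightarrow\ h_w(\q):=\inf_{z\in\mathcal R_w}\sum_{i=1}^kq_i\log\frac1{z_i},
\]
and this limit is finite.
\end{enumerate}
\end{theorem}

A block of size one needs no separate formula in Part 2. As observed in \cite{Bortner}, the designs for $(n_1,1)$ and $(n_1+1)$ have the same row space, so $\MLdeg(n_1,1)=\MLdeg(n_1+1)$. Also $\MLdeg(2)=1$.

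\begin{example}
The table compares Parts 1 and 2 with the Poisson model.
\[
\begin{array}{l|ccc|cccc}
\text{block sizes}&(4)&(5)&(6)&(2,2)&(3,2)&(4,2)&(3,3)\\\hline
\text{simple graphs}&7&51&441&3&31&307&445\\
\text{Poisson model \cite{Bortner}}&4&11&26&1&4&11&16
\end{array}
\]
For $(4,2)$, the coefficients of $F_1$, $F_2$, and $F_\infty$, multiplied by $4!\,2!$, are $882$, $1472$, and $1484$. No other $\ell$ contributes, and so the ML degree is $(602+12)/2=307$. The factorization of \cite{Bortner} does not carry over, since $\MLdeg(3,2)=31$ while $\MLdeg(3,1)\MLdeg(2,1)=7$.
\end{example}

\begin{remark}
The numbers $t_n$ of labeled threshold graphs have exponential generating function $(1-z)/(2\ee^{-z}-1)$ \cite{BP}. Part 1 therefore says that the $\beta$-model has ML degree $(t_n-nt_{n-1})/2$.
\end{remark}

For the $\beta$-SBM with $k$ blocks, let $z_k^*=\sup\{t:(t,\dots,t)\in\mathcal R_w\}$ and $c_k=1/(kz_k^*)$. The threshold probability in the introduction is $x_k^*=1-\ee^{-z_k^*}$.

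\begin{corollary}\label{cor:rates}
The $\beta$-SBM has the following properties.
\begin{enumerate}
\item For $k=2$, the Shearer region is $\{z\in\R^2_{>0}:\ee^{-z_1}+\ee^{-z_2}\ge3/2\}$.
\item If $k$ is fixed, $n\to\infty$, and every $n_i/n\to1/k$, then $\MLdeg(\n)=n!\,c_k^n\,\ee^{o(n)}$.
\item We have $c_1=1/\log2\approx1.443$ and $c_2=1/(2\log\frac43)\approx1.738$. Moreover, $c_k<\ee$ for every $k$, and $c_k\to\ee$ as $k\to\infty$.
\end{enumerate}
\end{corollary}

For directed graphs with reciprocity, the growth rate does not depend on the blocks.

\begin{theorem}[The ML Degree of the $p_1$ Blockmodel]\label{thm:p1}
Fix $k\ge1$. As $n\to\infty$, uniformly over block sizes $n_i\ge3$, the ML degree of the $p_1$ blockmodel with a single reciprocity parameter lies between $n^{2n}\ee^{-o(n)}$ and $n^{2n+O(1)}$.
\end{theorem}

\begin{remark}
We do not have a closed form for $c_k$ when $k\ge3$. By Corollary~\ref{cor:rates}, finding one is the same as finding the exact local lemma threshold of a lattice of dimension $\binom k2\ge3$. We also do not treat the variant of $p_1$ in which each vertex has its own reciprocity parameter.
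\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{From solutions to regions}

We write $\chi$ for the compactly supported Euler characteristic of semialgebraic sets. It is additive and multiplicative, it can be computed fiber by fiber along a map, and an open $j$-cell has $\chi=(-1)^j$.

For $S\subseteq E$, let $\rk S$ be the rank of $\{a_e:e\in S\}$. The \emph{M\"obius invariant} of $F\subseteq E$ is
\[
\mu(F)=\sum_{S\subseteq F,\ \rk S=\rk F}(-1)^{|S|-\rk F}.
\]
We use two standard facts \cite{Rota}. The first is that $\mu(F)>0$. The second is Weisner's identity: for each $e\in F$,
\begin{equation}\label{eq:weisner}
\mu(F)=\sum_{F'}\mu(F'),
\end{equation}
where $F'$ ranges over the flats of $F$ that have corank one and do not contain $e$.

Let $\T=W/(W\cap\Z^E)$, and let $\T^\circ$ be the set of $\eta\in\T$ with no integer coordinate. The components of $\T^\circ$ are called \emph{regions}.

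\begin{lemma}\label{lem:regions}
The number of regions is $\MLdeg_w(\n)$. It equals $(-1)^{\dim W}\chi(\T^\circ)$ and is at least $\mu(E)$.
\end{lemma}

\begin{proof}
Since $W$ contains the all-ones vector, $\eta\mapsto(-\ee^{2\pi\ii\eta_e})_e$ is a bijection from $(W\otimes\C)/(W\cap\Z^E)$ to $T_A$. With these odds, $p_e=\frac12+\frac1{2\ii}\cot\pi\eta_e$. Take $g_e=\frac12+\frac1{2\ii}s_e$ with $s\in\R^E$. Such data are Zariski dense, so it suffices to count their solutions. The equations \eqref{eq:lik} become
\[
\sum_e(\cot\pi\eta_e-s_e)\,v_e=0\qquad\text{for all }v\in W .
\]
Choose $v=\operatorname{Im}\eta$ and take imaginary parts. The imaginary part of $\cot\pi\eta_e$ has the sign opposite to that of $\operatorname{Im}\eta_e$, so every solution is real.

Real solutions are critical points of $\sum_e(\pi^{-1}\log|\sin\pi\eta_e|-s_e\eta_e)$. Each region lifts homeomorphically to the intersection of $W$ with an open unit cube. There this function is strictly concave and tends to $-\infty$ at the boundary. Hence each region contains exactly one solution. The regions are open cells, which gives the formula with $\chi$.

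For $S\subseteq E$, let $\T_S$ be the subgroup on which $\eta_e\in\Z$ for all $e\in S$. Inclusion--exclusion gives $\chi(\T^\circ)=\sum_S(-1)^{|S|}\chi(\T_S)$. Here $\chi(\T_S)=|\T_S|$ if $\rk S=\dim W$, and $\chi(\T_S)=0$ otherwise. The number of regions is therefore $\sum_\eta\mu(E_\eta)$, summed over the points $\eta\in\T$ for which $E_\eta=\{e:\eta_e\in\Z\}$ has full rank. The point $\eta=0$ contributes $\mu(E)$.
\end{proof}

Next we fix the block parameters. Let $\mathcal G$ be an abelian group and $\gamma:\Z^m\to\mathcal G$ a homomorphism. For a connected graph $S\subseteq E$ on $V$, consider the following system for $y\in\mathcal G^V$:
\begin{equation}\label{eq:system}
y_u+y_v+\gamma(w_{uv})=0\qquad(uv\in S).
\end{equation}
Choose a rooted spanning tree $T$ of $S$. There is a unique color-preserving map $u\mapsto(i,\varepsilon_u,\lambda_u)$ from $V$ to $\Gamma_w$ that sends edges of $T$ to edges and has $(\varepsilon,\lambda)=(1,0)$ at the root. The equations of $T$ say that $y_u=\varepsilon_ut+\gamma(\lambda_u)$ for some $t\in\mathcal G$. Any further dyad $uv$ imposes
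\begin{equation}\label{eq:defect}
(\varepsilon_u+\varepsilon_v)\,t+\gamma(\lambda_u+\lambda_v+w_{uv})=0 .
\end{equation}
We call $(\varepsilon_u+\varepsilon_v,\ \lambda_u+\lambda_v+w_{uv})\in\{0,\pm2\}\times\Z^m$ the \emph{defect} of $uv$.

\begin{definition}
A connected graph $S$ is \emph{balanced} if all its edges have defect zero. It is \emph{odd} if it is not balanced and all its nonzero defects equal $\pm(2,\kappa)$ for a single $\kappa$. For nonzero $\n\in\Z_{\ge0}^k$, define
\[
B(\n)=\sum_{S\text{ balanced}}(-1)^{|S|-n+1},\qquad D(\n)=\sum_{S\text{ odd}}(-1)^{|S|-n},
\]
where $S$ ranges over connected graphs on $V$. Put
\[
b(\n)=\frac{B(\n)}{\n!},\qquad\mathcal B(z)=\sum_{\n\ne0}b(\n)z^{\n},\qquad\mathcal D(z)=\sum_{\n\ne0}\frac{D(\n)}{\n!}z^{\n}.
\]
\end{definition}

These notions do not depend on the rooted tree. Indeed, for $\mathcal G=\R$ and injective $\gamma$, the solution set of \eqref{eq:system} is a line if $S$ is balanced, a point if $S$ is odd, and empty otherwise.

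Let $M=\max\|w_{ij}\|_\infty$. A vector $\gamma\in\R^m$ defines a homomorphism $\Z^m\to\R/\Z$. Call $\gamma$ \emph{$n$-free} if $\langle\gamma,\kappa\rangle\notin\Z$ for all $\kappa\in\Z^m$ with $0<\|\kappa\|_\infty\le4nM$. Put
\[
U_\gamma=\{y\in(\R/\Z)^V:\ y_u+y_v+\langle\gamma,w_{uv}\rangle\ne0\text{ for all }uv\in E\}.
\]

\begin{lemma}\label{lem:slice}
Let $\gamma$ be $n$-free. If \eqref{eq:system} is solvable in $\R/\Z$ for a connected graph on a subset of $V$, then that graph is balanced or odd. Moreover,
\[
(-1)^n\chi(U_\gamma)=\n!\,[z^{\n}]\exp(2\mathcal D(z)).
\]
\end{lemma}

\begin{proof}
A connected graph that is neither balanced nor odd has a defect $(0,\kappa)$ with $\kappa\ne0$, or two defects $\pm(2,\kappa')$ and $\pm(2,\kappa'')$ with $\kappa=\kappa'-\kappa''\ne0$. In both cases \eqref{eq:defect} forces $\langle\gamma,\kappa\rangle\in\Z$. Since $\|\lambda_u\|_\infty\le(n-1)M$, we have $\|\kappa\|_\infty\le4nM$. This proves the first claim.

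By inclusion--exclusion, $\chi(U_\gamma)$ is the sum over $S\subseteq E$ of $(-1)^{|S|}$ times the Euler characteristic of the solution set of \eqref{eq:system}. That set is a product over the components of $S$. A balanced component gives a circle, with $\chi=0$. An odd component gives two points, and any other component gives the empty set. The exponential formula now gives the second claim.
\end{proof}

\subsection{One and two blocks}

Join two sites $(i,y)$ and $(j,y')$ of $[k]\times\R/\Z$ when $y+y'+\langle\gamma,w_{ij}\rangle=0$, allowing loops. A point of $U_\gamma$ places each vertex of $V$ at a site of its own color, with no two vertices at adjacent sites. In particular, a looped site holds at most one vertex. If a placement is weighted by $(-z)^{\n}/\n!$, the placements in a finite component $H$ have generating function $Z_H$.

Suppose that the graph of sites consists of two finite components $H'$ and $H''$, together with copies of a finite graph $H$ indexed by an open interval. The placements that occupy exactly $j$ copies of $H$ form a disjoint union of open $j$-simplices. Hence
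\begin{equation}\label{eq:ratio}
\sum_{\n}\chi(U_\gamma)\frac{(-z)^{\n}}{\n!}=Z_{H'}Z_{H''}\sum_{j\ge0}(-1)^j(Z_H-1)^j=\frac{Z_{H'}Z_{H''}}{Z_H}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main} Part 1]
Taking $m=0$ does not change $W$. For $n\ge3$, the map $y\mapsto(y_u+y_v)_{uv}$ is a double cover $(\R/\Z)^V\to\T$, and the preimage of $\T^\circ$ is $U_\gamma$. The graph of sites consists of the looped sites $0$ and $\frac12$ and the edges $\{y,-y\}$ for $0<y<\frac12$. So \eqref{eq:ratio} equals $(1-z)^2/(2\ee^{-z}-1)$, and Lemma~\ref{lem:regions} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} Part 2]
The within-block parameters can be absorbed into the others. We may therefore take $m=1$, $w_{11}=w_{22}=0$, and $w_{12}=1$. Consider the surjection
\[
(\R/\Z)^V\times\R/\Z\to\T,\qquad(y,\gamma)\mapsto(y_u+y_v+\gamma w_{uv})_{uv}.
\]
In its kernel, $y$ is constant on each block with value $0$ or $\frac12$, and $\gamma$ is determined by $y$. Thus it is a cover of degree four, and $\dim W=n+1$.

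Put $r_\gamma=(-1)^n\chi(U_\gamma)$. By Lemma~\ref{lem:slice}, $r_\gamma$ takes a single value $r_\infty$ outside a finite set of torsion points of $\R/\Z$. Compute the Euler characteristic along the projection to $\gamma$. Since $\chi(\R/\Z)=0$, Lemma~\ref{lem:regions} gives
\begin{equation}\label{eq:fibers}
4\MLdeg(n_1,n_2)=\sum_{\gamma\in\mathbb Q/\Z}(r_\infty-r_\gamma).
\end{equation}

There are $2\varphi(\ell)$ values of $\gamma$ for which $2\gamma$ has order $\ell$. Fix one of them, and pair each site $(1,y)$ with its neighbor $(2,-y-\gamma)$. The edges within the two colors act on these pairs by the reflections $y\mapsto-y$ and $y\mapsto-y-2\gamma$. These reflections generate a dihedral group of order $2\ell$, whose fundamental domain in the circle is a closed interval.

Each interior point of this interval gives a component $C_\ell$. Each endpoint gives a path with $2\ell$ sites and a loop at both ends. There are exactly two looped sites of each color, so these paths are $P_\ell$ and $P'_\ell$. By \eqref{eq:ratio}, $r_\gamma=\n!\,[z^{\n}]F_\ell$. This identity holds for every $\n$, and $\gamma$ is $n$-free when $\ell>4n$. So the coefficients stabilize, with $r_\infty=\n!\,[z^{\n}]F_\infty$. Substituting in \eqref{eq:fibers} completes the proof.
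\end{proof}

\subsection{Any number of blocks}

Part 3 rests on the following lemma, which is proved in Section~\ref{sec:cluster}.

\begin{lemma}[Cluster Lemma]\label{lem:cluster}
Fix $k$ and $w$, and let $z\in\R_{>0}^k$ and $0<\theta<1$.
\begin{enumerate}
\item[(a)] We have $0<b(\n)\le(\ee k)^n$. The numbers $f(\n)=n\,b(\n)$ satisfy
\[
(n-1)f(\n)\ge\sum_{\substack{\n'+\n''=\n\\ \n',\n''\ne0}}f(\n')f(\n'').
\]
\item[(b)] For $n\ge3$, we have $\MLdeg_w(\n)\ge\n!\,b(\n)/|E|^{m+1}$.
\item[(c)] If $\mathcal B(z)<\infty$, there is a constant $C$ such that $\MLdeg_w(\n)\le n^C\,\n!\,(\theta z)^{-\n}$ whenever $n\ge3$.
\item[(d)] If $\mathcal B(z)<\infty$, then $z\in\mathcal R_w$. If $z\in\mathcal R_w$, then $\mathcal B(\theta z)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} Part 3]
For $z\in\mathcal R_w$, parts (c) and (d) give $\MLdeg_w(\n)\le n^C\n!\,(\theta^2z)^{-\n}$. Letting $\theta\to1$ shows that the limit superior is at most $h_w(\q)$.

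For the lower bound, we first claim that if $|\nu|=s\ge1$ and $j\ge1$, then
\begin{equation}\label{eq:multiples}
f(j\nu)\ge2s\,\big(b(\nu)/2\big)^j .
\end{equation}
For $j=1$ this is an equality. For $j\ge2$, apply (a) to $j\nu$ and keep only the $j-1$ terms in which $\n'$ is an integer multiple of $\nu$. The claim then follows by induction, since $js-1\le2s(j-1)$.

For $\mathbf x\in\R^k_{\ge0}$, define
\[
\Psi(\mathbf x)=\sup\Big\{\sum_\nu t_\nu\log\frac{b(\nu)}2:\ \sum_\nu t_\nu\nu=\mathbf x,\ t_\nu\ge0\Big\},
\]
where the sums have finitely many terms. This function is concave and positively homogeneous. It is finite, by (a) and because $b=1$ on unit vectors. Since $\q$ is an interior point of the orthant, there is a linear form $L\ge\Psi$ with $L(\q)=\Psi(\q)$. Write $L(\mathbf x)=\sum x_i\log(1/z_i)$. Then $b(\nu)z^\nu\le2$ for every $\nu$, so $\mathcal B(\theta z)<\infty$ for all $\theta<1$. By (d), $\theta z\in\mathcal R_w$, and therefore
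\[
h_w(\q)\le\Psi(\q).
\]

Now fix a representation $\q=\sum t_\nu\nu$, and put $j_\nu=\lfloor t_\nu\min_i(n_i/q_i)\rfloor=nt_\nu+o(n)$. Then $\n$ is the sum of the vectors $j_\nu\nu$ and of nonnegative multiples, each $o(n)$, of the $k$ unit vectors. This is a bounded number of summands. Apply \eqref{eq:multiples} to each nonzero summand, and combine them using $f(\n'+\n'')\ge f(\n')f(\n'')/n$, which follows from (a). We obtain
\[
\liminf\frac1n\log b(\n)\ge\sum_\nu t_\nu\log\frac{b(\nu)}2 .
\]
Take the supremum over representations and use (b). The limit inferior in the theorem is then at least $\Psi(\q)\ge h_w(\q)$. So the limit exists and equals $h_w(\q)=\Psi(\q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For the first statement, put $x_i=1-\ee^{-z_i}$. Since $Z_\Lambda$ is multiplicative over components, it suffices to consider intervals $\Lambda$ in the path of Example~\ref{ex:lattice}. For these, $Z_\Lambda=\det(I-J_\Lambda)$. Here $J_\Lambda$ is the symmetric tridiagonal matrix of order $|\Lambda|+1$ with zero diagonal, whose off-diagonal entries $\sqrt{x_i}$ follow the colors of $\Lambda$.

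By Sylvester's criterion, all these determinants are positive exactly when every $J_\Lambda$ has largest eigenvalue below $1$. As $\Lambda$ grows, these eigenvalues increase strictly to the eigenvalue of a positive periodic eigenvector of the infinite matrix. That eigenvalue is $r=\sqrt{2(x_1+x_2)}$, and one period of the eigenvector is $(2\sqrt{x_1},r,2\sqrt{x_2},r)$. So the condition is $x_1+x_2\le\frac12$.

For the second statement, the set of $z$ with $\mathcal B(z)<\infty$ is invariant under permuting coordinates. By H\"older's inequality, it is also closed under geometric means. Part (d) of the Cluster Lemma then shows that $z_k^*$ is the radius of convergence of $\mathcal B(t,\dots,t)$, and that $h_w(\frac1k,\dots,\frac1k)=\log(1/z_k^*)$. Since $\n!=n!\,k^{-n}\ee^{o(n)}$, the statement follows.

The values of $c_1$ and $c_2$ come from $x_1^*=\frac12$ and $x_2^*=\frac14$. Shearer \cite{Shearer} proved that for graphs of maximum degree $k\ge2$, his criterion holds at every probability below $(k-1)^{k-1}/k^k$. Hence $z_k^*>(k-1)^{k-1}/k^k>1/(\ee k)$, and so $c_k<\ee$.

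Finally, let $b_s=\sum_{|\nu|=s}b(\nu)$. Summing (a) over all $\n$ of a given size and repeating the proof of \eqref{eq:multiples} gives $js\,b_{js}\ge2s(b_s/2)^j$. Thus $1/z_k^*\ge(b_s/2)^{1/s}$. On $s$ vertices of distinct colors, the vectors $w_{uv}$ are linearly independent, so the balanced graphs are exactly the trees. Therefore $b_s\ge\binom kss^{s-2}$, and
\[
\liminf_{k\to\infty}c_k\ge\Big(\frac{s^{s-2}}{2\,s!}\Big)^{1/s}.
\]
The right side tends to $\ee$ as $s\to\infty$.
\end{proof}

\section{Proof of the Cluster Lemma}\label{sec:cluster}

\subsection{Describing balanced graphs by clusters and trees}

For a color-preserving map $\phi:V\to\Gamma_w$, let $G_\phi$ be the graph of dyads $uv$ for which $\phi(u)$ and $\phi(v)$ are adjacent. A \emph{cluster} on $V$ is such a map with $G_\phi$ connected, taken up to the symmetries of $\Gamma_w$.

\begin{lemma}\label{lem:flats}
The graphs $G_\phi$ of the clusters on $V$ are distinct flats of $E$ of rank $n-1$. On each of them, $\rk$ is the rank function of the graphic matroid. Moreover,
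\[
B(\n)=\sum_{\text{clusters }\phi}\mu(G_\phi).
\]
\end{lemma}

\begin{proof}
The vectors $a_e$ of a forest are linearly independent. The vectors of a spanning tree $T$ have annihilator
\[
\{(y,\gamma)\in\R^V\oplus\R^m:\ y_u=\varepsilon_ut+\langle\gamma,\lambda_u\rangle\text{ for some }t\in\R\}.
\]
By \eqref{eq:defect}, $a_e$ lies in their span exactly when $e$ has defect zero. This means that $e\in G_\phi$, where $\phi$ is the cluster determined by $T$. So $G_\phi$ is the flat spanned by any of its spanning trees, and it determines $\phi$.

The same argument, applied to each component, shows that a subgraph of $G_\phi$ with $j$ components has rank $n-j$. Finally, a connected graph is balanced exactly when it lies in some $G_\phi$, and this cluster is unique. Grouping the terms of $B(\n)$ by $\phi$ gives the formula.
\end{proof}

The next lemma shows that odd graphs do not increase the exponential growth rate. Its proof uses a partition of connected graphs by spanning trees, a device that goes back to Penrose \cite{Penrose}.

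\begin{lemma}\label{lem:trees}
We have $B(\n)\le n^{n-2}$ and $0\le D(\n)\le\binom n2B(\n)$.
\end{lemma}

\begin{proof}
Order $E$. For a spanning tree $T$, let $X(T)$ be the set of dyads outside $T$ that come after every edge on the path in $T$ between their ends. The connected graphs with minimum spanning tree $T$ are the graphs $T\cup Y$ with $Y\subseteq X(T)$. Let $X^0$ be the set of dyads in $X(T)$ with defect zero, and let $X_\kappa$ be the set with defect $\pm(2,\kappa)$.

The graph $T\cup Y$ is balanced when $Y\subseteq X^0$. Summing $(-1)^{|Y|}$ shows that $B(\n)$ is the number of trees with $X^0=\emptyset$. Cayley's formula gives the first bound.

The graph $T\cup Y$ is odd when $Y$ is the union of a subset of $X^0$ and a nonempty subset of a single $X_\kappa$. The sum of $(-1)^{|Y|-1}$ over these $Y$ vanishes if $X^0\ne\emptyset$. Otherwise it is the number of nonempty sets $X_\kappa$, which lies between $0$ and $\binom n2$.
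\end{proof}

\subsection{The four estimates}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}(a)]
Lemma~\ref{lem:flats} gives $b(\n)>0$, and Lemma~\ref{lem:trees} gives $b(\n)\le n^nk^n/n!\le(\ee k)^n$.

For $V'\subseteq V$, write $B(V')$ for the value of $B$ at the block sizes of $V'$. Fix distinct vertices $u$ and $v$. If $uv\in G_\phi$, then \eqref{eq:weisner} for the graphic matroid reads
\[
\mu(G_\phi)=\sum\mu(G_\phi[V'])\,\mu(G_\phi[V'']).
\]
The sum is over partitions $V=V'\sqcup V''$ with $u\in V'$ and $v\in V''$ for which both induced graphs are connected.

Sum this identity over the clusters with $uv\in G_\phi$. Use the symmetries to fix $\phi(u)$. This also fixes $\phi(v)$, because $\phi(u)$ has one neighbor of each color. For a given partition, the two restrictions of $\phi$ then range independently over all clusters on $V'$ and on $V''$. Hence
\[
B(V)\ge\sum_{\substack{V=V'\sqcup V''\\ u\in V',\ v\in V''}}B(V')B(V'').
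\]
Summing over the $n(n-1)$ ordered pairs $(u,v)$ and dividing by $\n!$ gives the stated inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}(b)]
Let $\mu_j$ be the sum of $\mu(F)$ over the flats of $E$ of rank $j$, where $0\le j\le\rk E$. For $j\ge1$, sum \eqref{eq:weisner} over these flats $F$ and over $e\in F$. Every flat of rank $j-1$ appears on the right side, so $\mu_{j-1}\le|E|\,\mu_j$. Since $\rk E\le n+m$, Lemmas~\ref{lem:flats} and~\ref{lem:regions} give
\[
B(\n)\le\mu_{n-1}\le|E|^{m+1}\mu(E)\le|E|^{m+1}\MLdeg_w(\n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}(c)]
We show that polynomially many slices $U_\gamma$ meet all the regions. Put $\eta_{uv}(y,\gamma)=y_u+y_v+\langle\gamma,w_{uv}\rangle$ on $\R^V\times\R^m$. Let $\Omega$ be a component of the set on which no $\eta_e$ is an integer, and let $\Omega'$ be its projection to $\R^m$. Then $\Omega'$ is open. Its closure is the projection of the closed polyhedron $\overline\Omega$.

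We claim that every $n$-free point $\gamma_0$ in the closure of $\Omega'$ lies in $\Omega'$. Choose $(y_0,\gamma_0)\in\overline\Omega$ and $(y_1,\gamma_1)\in\Omega$, and let $S=\{e:\eta_e(y_0,\gamma_0)\in\Z\}$. By Lemma~\ref{lem:slice}, every component of $S$ is balanced or odd. Thus \eqref{eq:system} is solvable over $\R$ for every $\gamma$. In particular, there is $y'$ with $\eta_e(y',\gamma_1-\gamma_0)=0$ for all $e\in S$. Consider the point
\[
\big(y_0+t(y_1-y_0-y'),\ \gamma_0\big).
\]
For $e\in S$, the value of $\eta_e$ there is $(1-t)\eta_e(y_0,\gamma_0)+t\eta_e(y_1,\gamma_1)$. For $e\notin S$, the inequalities defining $\Omega$ are already strict at $t=0$. So the point lies in $\Omega$ for small $t>0$, which proves the claim.

It follows that $\Omega'$ contains every component of the $n$-free set that it meets. Within $(0,1)^m$, the $n$-free set is the complement of $O(n^{m+1})$ hyperplanes, so it has $O(n^{m(m+1)})$ components. Choose one point $\gamma$ in each.

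The map $\eta$ induces a surjection $(\R/\Z)^V\times(\R/\Z)^m\to\T$. Every region of $\T^\circ$ therefore contains the image of some $\Omega$ whose projection meets $(0,1)^m$. Hence it contains the image of a component of $U_\gamma$ for one of the chosen points $\gamma$. The components of $U_\gamma$ are open $n$-cells, because $y\mapsto(y_u+y_v)_{uv}$ is injective on $\R^V$ when $n\ge3$. Lemmas~\ref{lem:regions} and~\ref{lem:slice} now give
\[
\MLdeg_w(\n)\le O(n^{m(m+1)})\ \n!\,[z^{\n}]\exp(2\mathcal D).
\]
By Lemma~\ref{lem:trees}, $\mathcal D$ has nonnegative coefficients, and $\mathcal B(z)<\infty$ implies $\mathcal D(\theta z)<\infty$. The coefficient above is therefore at most $\exp(2\mathcal D(\theta z))\,(\theta z)^{-\n}$.
\end{proof}

The last part adapts the argument of Scott and Sokal \cite{SS} to the variables $z$.

\begin{proof}[Proof of Lemma~\ref{lem:cluster}(d)]
Let $\Lambda$ be a finite induced subgraph of $\Gamma_w$. The coefficient of $(-z)^{\n}/\n!$ in $Z_\Lambda$ counts the color-preserving maps $\phi:V\to\Lambda$ with $G_\phi=\emptyset$. The indicator of this condition is $\sum_{S\subseteq G_\phi}(-1)^{|S|}$. The exponential formula gives
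\begin{equation}\label{eq:mayer}
-\log Z_\Lambda(z)=\sum_{\n\ne0}B_\Lambda(\n)\frac{z^{\n}}{\n!},\qquad B_\Lambda(\n)=\sum_{\substack{\phi:V\to\Lambda\\ G_\phi\text{ connected}}}\mu(G_\phi).
\end{equation}
By Lemma~\ref{lem:flats}, $0\le B_\Lambda(\n)\le|\Lambda|B(\n)$. So if $\mathcal B(z)<\infty$, then \eqref{eq:mayer} converges at $z$, and $Z_\Lambda(z)>0$.

Conversely, let $z\in\mathcal R_w$ and $0\le s\le\theta$. Form a random subset $\Lambda'\subseteq\Lambda$ by keeping each vertex of color $i$ independently with probability $(1-\ee^{-sz_i})/(1-\ee^{-z_i})$. Then
\[
Z_\Lambda(sz)=\mathbb E\,Z_{\Lambda'}(z)\ge\Pr(\Lambda'=\emptyset)\ge\ee^{-C|\Lambda|},
\]
where $C$ depends only on $z$ and $\theta$. Thus $s\mapsto-\log Z_\Lambda(sz)$ is analytic along $[0,\theta]$. Its Taylor coefficients are nonnegative, so by Pringsheim's theorem \eqref{eq:mayer} converges at $\theta z$. Its sum there is at most $C|\Lambda|$.

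Now take the boxes $\Lambda_L=\{(i,\varepsilon,\lambda):\|\lambda\|_\infty\le L\}$. A representative of a cluster that sends a fixed vertex of $V$ into $\Lambda_{L-nM}$ lies entirely in $\Lambda_L$. Hence $B_{\Lambda_L}(\n)/|\Lambda_L|\to B(\n)/k$ as $L\to\infty$. Fatou's lemma gives $\mathcal B(\theta z)\le kC$.
\end{proof}

\section{Proof of the Theorem for the \texorpdfstring{$p_1$}{p1} Blockmodel}\label{sec:p1}

\subsection{The upper bound}

Introduce a variable $\lambda_e$ for each dyad. The critical points correspond to the solutions in $(\C^*)^{|E|+d}$ of
\[
\lambda_ef_e=1\quad(e\in E),\qquad\sum_e\lambda_e\,\xi_s\frac{\partial f_e}{\partial\xi_s}=t_s\quad(1\le s\le d).
\]
There are $2n-1$ vertex parameters and $g=1+(k-1)^2$ other parameters. The exponents of $f_e$ lie in a box $Q_e$. This box has side $[0,1]$ for each parameter of an end of $e$, side $\{0\}$ for the other vertex parameters, and side $[0,2]$ for the remaining $g$ parameters. All the equations are supported in $\Pi=\operatorname{conv}(\{0\}\cup\bigcup_e\{\mathbf e_e\}\times Q_e)$. By the Bernstein--Kushnirenko theorem \cite{Bernstein}, they have at most $(|E|+d)!\operatorname{vol}\Pi$ isolated solutions in the torus.

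The fiber of $\Pi$ over a point $\ell$ of the simplex $\{\ell\ge0,\ \sum\ell_e\le1\}$ is the box $\sum\ell_eQ_e$. Its volume is at most $2^g\prod_s\sum_{e\ni s}\ell_e$. Here $s$ runs over the vertex parameters, and $e\ni s$ means that $e$ contains the vertex of $s$. The integral of $\prod\ell_e^{\nu_e}$ over the simplex is $\prod\nu_e!/(|E|+\sum\nu_e)!$. So the ML degree is at most
\[
\big(2(|E|+d)\big)^g\sum_\psi\prod_e|\psi^{-1}(e)|!,
\]
where $\psi$ assigns to each vertex parameter a dyad containing its vertex.

The last sum counts pairs consisting of $\psi$ and a permutation of the vertex parameters that preserves $\psi$. Given the permutation, we must choose a dyad for each of its cycles. A fixed point has $n-1$ choices, and so does a transposition $(\sigma_u\,\tau_u)$. Any other cycle must lie among the four parameters of a single dyad, and it then has one choice. There are at most $18$ such cycles for each dyad. The sum is therefore at most
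\[
(n-1)^{2n-1}\Big(1+\frac1{n-1}\Big)^n\Big(1+\frac1{(n-1)^2}\Big)^{18\binom n2}=O(n^{2n-1}).
\]
This proves the upper bound $n^{2n+O(1)}$ in Theorem~\ref{thm:p1}.

\subsection{Constructing critical points from simple intersections}

Let $n$ be large. Choose $K=\lceil n^{2/3}\rceil$ vertices, called \emph{anchors}, that include $u_0$ and three vertices from each block. Put $N=n-K$. Write $\xi=(\xi',\xi'')$, where $\xi''$ consists of the $2N$ parameters of the vertices that are not anchors. For fixed $\xi'$, call $\xi''\in(\C^*)^{2N}$ a \emph{simple point} if exactly $2N$ of the $f_e$ vanish there and their differentials in $\xi''$ are independent.

The next lemma uses weights of very different sizes, as in the degenerations of \cite{Agostini}.

\begin{lemma}\label{lem:simple}
For every $\xi'$, the number of simple points is at most the ML degree.
\end{lemma}

\begin{proof}
Huh \cite{Huh} proved that on a smooth closed $d$-dimensional subvariety $U$ of a torus, a generic linear combination of the logarithms of the coordinates has exactly $(-1)^d\chi(U)$ critical points. We can embed $U=\{\prod f_e\ne0\}$ in a torus using $\xi$ and $\prod f_e$, or using $\xi$ and all the $f_e$ separately. So the ML degree is also the generic number of critical points of
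\begin{equation}\label{eq:weighted}
\sum_er_e\log f_e-\sum_st_s\log\xi_s
\end{equation}
when both $r$ and $t$ vary. Nondegenerate critical points persist under perturbation. It therefore suffices to find one function \eqref{eq:weighted} with a distinct nondegenerate critical point for each simple point.

Let $\Phi_0(\xi')$ be the sum of $\log f_e$ over the dyads between anchors. At positive parameters, its Hessian in the coordinates $\log\xi'$ is the covariance matrix of the sufficient statistic of the model on the anchors. That model is identifiable, so the Hessian is invertible there, and hence generically. Simple points persist when $\xi'$ is perturbed, so we may assume that the Hessian is invertible at $\xi'$. After adding a linear form in $\log\xi'$ to $\Phi_0$, the point $\xi'$ is a nondegenerate critical point of $\Phi_0$.

Let $L$ be a generic linear form in $\log\xi''$. Put $\Phi_1=\epsilon_1\sum\log f_e-L$, where the sum is over the remaining dyads, and keep $\xi'$ fixed. Near a simple point, use the vanishing $f_e$ as coordinates $g_1,\dots,g_{2N}$. Then $\Phi_1=\epsilon_1(\sum_j\log g_j+h)-L$ with $h$ analytic. Its critical equations are
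\[
g_j\Big(\frac{\partial L}{\partial g_j}-\epsilon_1\frac{\partial h}{\partial g_j}\Big)=\epsilon_1\qquad(1\le j\le2N).
\]
Since $L$ is generic, no $\partial L/\partial g_j$ vanishes at the simple point. For small $\epsilon_1\ne0$, the implicit function theorem gives a nondegenerate solution nearby, and all $g_j$ are nonzero there. Fix such an $\epsilon_1$.

For $\epsilon_2\ne0$, the critical equations of $\Phi_0+\epsilon_2\Phi_1$ are
\[
\nabla_{\xi'}\Phi_0+\epsilon_2\nabla_{\xi'}\Phi_1=0,\qquad\nabla_{\xi''}\Phi_1=0 .
\]
At $\epsilon_2=0$, the points just constructed solve this system, and the Jacobian is block triangular and invertible. They persist as distinct nondegenerate solutions for small $\epsilon_2\ne0$.
\end{proof}

\subsection{The lower bound}

At $\rho=1$, each $f_e$ splits into two factors, and many of the resulting hypersurfaces pass through common points. We show that a small change in $\rho$ separates these intersections into simple points indexed by spanning trees.

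Set all $\delta_{ij}=1$, put $\rho=1+\epsilon$, and write $\tau_v=-1/\zeta_v$. Then
\begin{equation}\label{eq:split}
\zeta_u\zeta_vf_{uv}=(\zeta_v-\sigma_u)(\zeta_u-\sigma_v)+\epsilon\,\sigma_u\sigma_v .
\end{equation}
List the anchors as $v_1,\dots,v_K$, and choose generic numbers $\omega_1,\dots,\omega_{2K}$. Set $\zeta_{v_j}=\omega_j$ and $\sigma_{v_j}=\omega_{K+j}$. Scaling all $\sigma$ and $\zeta$ by a common factor changes no $f_e$, so the normalization $\tau_{u_0}=1$ is no restriction.

A \emph{pattern} assigns to each non-anchor $u$ an ordered pair $(u^+,u^-)$ of distinct elements of $[K]$, in such a way that different vertices receive different unordered pairs. Extend it to the anchors by $(v_j^+,v_j^-)=(K+j,j)$. For $j\in[K]$, define the disjoint sets
\[
S_j=\{u:u^+=j\},\qquad T_j=\{v:v^-=j\}.
\]
The only anchor in $S_j\cup T_j$ is $v_j\in T_j$.

\begin{lemma}\label{lem:patterns}
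For small $\epsilon\ne0$, the number of simple points is at least
\[
\sum\ \prod_{j=1}^K|S_j|^{|T_j|-1}\,|T_j|^{|S_j|-1},
\]
where the sum is over the patterns in which every $S_j$ is nonempty.
\end{lemma}

\begin{proof}
Fix a pattern, and substitute $\sigma_u=\omega_{u^+}(1+\epsilon X_u)$ and $\zeta_u=\omega_{u^-}(1+\epsilon Y_u)$, with $X=Y=0$ on the anchors. At $\epsilon=0$, the expression \eqref{eq:split} vanishes exactly when $u^+=v^-$ or $v^+=u^-$. These two conditions cannot both hold, because $u$ and $v$ have different unordered pairs.

Suppose that $u\in S_j$ and $v\in T_j$. Dividing \eqref{eq:split} by $\epsilon$ and then setting $\epsilon=0$ turns the equation $f_{uv}=0$ into
\begin{equation}\label{eq:linear}
X_u-Y_v=\frac{\omega_{v^+}}{\omega_{u^-}-\omega_{v^+}} .
\end{equation}
For fixed $j$, the indices $u^-$ with $u\in S_j$ and $v^+$ with $v\in T_j$ are all distinct. So the right sides of \eqref{eq:linear} have distinct polar divisors, and they are linearly independent rational functions of $\omega$. Since $\omega$ is generic, the equations along any cycle of the complete bipartite graph on $S_j\sqcup T_j$ are inconsistent.

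Choose a spanning tree of this bipartite graph for each $j$. The unknowns for different $j$ partition the $2N$ variables, and $Y_{v_j}=0$. The $2N$ tree equations therefore form a nonsingular linear system. Its solution satisfies no other equation \eqref{eq:linear}, since any other dyad closes a cycle. For small $\epsilon\ne0$, the implicit function theorem gives a simple point at which exactly the $f_e$ of the trees vanish.

Different choices of trees give different sets of vanishing $f_e$. Different patterns give points with different limits as $\epsilon\to0$. So all these simple points are distinct. Finally, the complete bipartite graph $K_{a,b}$ has $a^{b-1}b^{a-1}$ spanning trees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p1}]
Only the lower bound remains. Since $N=o(K^2)$, the number of patterns is
\[
\prod_{i=0}^{N-1}\big(K(K-1)-2i\big)=K^{2N}\ee^{-o(n)}.
\]
In a uniformly random pattern, the number of chosen pairs that contain $j$ is hypergeometric with mean $2N/K\sim2n^{1/3}$. The pairs are oriented by independent fair coins. Chernoff bounds and a union bound show that, with probability $1-o(1)$, all $|S_j|$ and $|T_j|$ lie within $(N/K)^{2/3}$ of $N/K$.

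We also have $\sum_j(|S_j|+|T_j|-2)=2N-K$. By Lemmas~\ref{lem:simple} and~\ref{lem:patterns}, the ML degree is therefore at least
\[
K^{2N}\ee^{-o(n)}\Big((1-o(1))\frac NK\Big)^{2N-K}=n^{2n}\ee^{-o(n)},
\]
where the last step uses $K\log n=o(n)$. None of these estimates depends on the block sizes.
\end{proof}

\end{document}
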